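# The Limits of the Dinur-Nissim Algorithm: A Staircase of Noise Thresholds for Graph Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choromanski and Malkin (PODS 2012) carried the Dinur-Nissim reconstruction attack over to graph databases. In their model a query is a subgraph, a public selection function keeps some of its edges, and the answer is the perturbed total weight of the kept edges. For $m$ edges with binary weights, they show that perturbation $o(\sqrt m)$ is blatantly non-private if the selection function is *gradual* and every edge is *active* with high enough probability.

We determine how far this theorem can be improved in the worst case over selection functions and databases. Let the weights lie in $\{0,\dots,g\}$, and let $g$ and the graduality and activity parameters be constants. The last two combine into one number $\rho$. Outside a countable set of boundary values of $\rho$, we prove:

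- If $\rho<1$, perturbation $E$ (at least a suitable constant) can protect $\Theta(\min\{m,E^{2^J}\})$ entries, where $J$ is the number of steps in which $t\mapsto\lfloor\rho t\rfloor$ takes $g$ to $0$. The noise threshold is therefore one of $m^{1/2},m^{1/4},m^{1/8},\dots$, and an efficient attack attains it.
- If $\rho<1$, the Dinur-Nissim algorithm obeys the same law with $J$ replaced by the least $J'$ such that $g\rho^{J'}<1/2$. For binary weights its noise exponent tends to $0$ as $\rho\to1$, while the optimal exponent remains $1/2$.
- If $\rho>1$, constant perturbation can make two complementary databases indistinguishable.

When inserting one edge is allowed to add at least two edges to the selection, the lower bounds hold even if all $2^m$ queries are answered. When it may add only one, they hold for polynomially many uniformly random queries, up to polylogarithmic factors.

**Keywords:** Data Privacy, Graph Databases, Reconstruction Attacks, Lower Bounds

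## 1. INTRODUCTION

A curator who publishes noisy statistics needs to know how much noise is enough. The weakest requirement is to avoid *blatant non-privacy*, in which an adversary recovers all but a vanishing fraction of the database. Dinur and Nissim [DN03] showed that for subset sums of $m$ bits, perturbation $o(\sqrt m)$ does not meet it. Their adversary asks random queries, finds a fractional database consistent with the answers, and rounds it. We call this the *DN algorithm*.

**The Choromanski-Malkin Attack.** Choromanski and Malkin [CM12] studied sums whose terms depend on the structure of the query. The private data are the edge weights of a public graph. A query is a set $S$ of edges, and only a publicly determined subset $\Lambda(S)$ is summed, for instance the bridges of $S$.

Their hypotheses have two parts. First, inserting an edge lowers the answer by at most $A$ and raises it by at most $B$. Second, with probability at least $\eta$, an edge inserted into a random subgraph is selected and disturbs no other edge. For sums of binary weights, Theorem 3 of [CM12] states that the DN algorithm overcomes perturbation $o(\sqrt m)$ provided that

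$$\frac{\eta}{1-\eta}>2(A+B).\tag{1}$$

### 1.1 Motivation and Goals

We ask how much can be deduced from hypotheses of this kind.

**The condition on the queries.** Is a condition like (1) necessary? If so, does it describe a limit of the DN algorithm or a limit of all attacks?

**The tradeoff.** For queries with independent coefficients, [CM12] proves a quadratic law: perturbation $E$ protects at most about $E^2$ entries. Does the law extend to graph queries?

**The domain.** For bounded independent coefficients, the quadratic law of [CM12] does not depend on the data domain. Does the domain matter for graph queries?

### 1.2 Our Results

Let the weights lie in $\{0,\dots,g\}$, let $A,B,g,\eta$ be constants, and put

$$\rho=(1-\eta)(A+B-1).$$

For $\rho<1$ define $t_0=g$, $t_{i+1}=\lfloor\rho t_i\rfloor$, and

$$J=\min\{i:t_i=0\},\qquad J'=\min\{i:g\rho^i<1/2\}.\tag{2}$$

Away from boundary values of $\rho$, the worst-case noise threshold is $m^{1/2^J}$ for the best attack and $m^{1/2^{J'}}$ for the DN algorithm. Some examples follow.

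| Weights | $\rho$ | Best attack | DN algorithm |
|---|---|---|---|
| $\{0,1\}$ | $0.4$ | $m^{1/2}$ | $m^{1/2}$ |
| $\{0,1\}$ | $0.6$ | $m^{1/2}$ | $m^{1/4}$ |
| $\{0,1\}$ | $0.75$ | $m^{1/2}$ | $m^{1/8}$ |
| $\{0,1,2\}$ | $0.6$ | $m^{1/4}$ | $m^{1/8}$ |
| $\{0,1,2,3\}$ | $0.7$ | $m^{1/8}$ | $m^{1/64}$ |
| any | $>1$ | $O(1)$ | $O(1)$ |

For $B\ge2$ the polynomial thresholds are tight up to constant factors, even if every query is answered. For $B=1$ they are tight up to a factor $O(\log^2m)$ for polynomially many uniformly random queries, which are the queries used in [CM12].

For binary weights, condition (1) turns out to be nearly optimal for the DN algorithm. Its right side can be lowered to $2(A+B)-3$ and no further. With a different algorithm it can be lowered to $A+B-2$ and no further. With three possible weights, the quadratic law can fail for every attack, and a quartic law replaces it.

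Our lower bounds use selection functions built for the purpose. They show what the hypotheses of [CM12] can imply, and do not determine the threshold of a particular function such as the bridge function. Like the positive result of [CM12], they rule out reconstruction without providing a stronger privacy guarantee.

### 1.3 Related Work

The closest result is Theorem 3 of [CM12]. We know of no published improvement of it and no published lower bound for its model. The tightness result in that paper (its Theorem 2) concerns ordinary subset sums.

The DN attack has been developed through $\ell_1$ decoding [DMT07, De12] and least squares [DY08], and applied to correlated queries in [KRSU10, KRS13]. These attacks fit a real vector to the answers and round it. As explained in [KRS13], least squares gives the quadratic law when the matrix of $q$ queries has least singular value $\Omega(\sqrt q)$. Our lower bound for the DN algorithm also covers least squares and $\ell_1$ decoding, so our attack tolerates polynomially more noise than these decoders on some query distributions.

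Sullivant [Sul04] found large gaps between linear and integer programming bounds on one cell of a contingency table with exact margins. Our gap concerns the noise at which most of a database is recovered. Public graphs with private weights also appear in [Sea16, IPR26], where reconstruction yields differential privacy lower bounds for specific optimization problems.

Several of our tools are standard. The attack combines discrete derivatives on the cube (see [OD14]) with Jacobi's iteration for diagonally dominant systems. The lower bounds use a two-database indistinguishability argument, which amounts to finding a vector of low discrepancy. The connection between discrepancy and reconstruction is developed in [MN12].

## 2. GRAPH MODEL AND BASIC DEFINITIONS

Identify the edges of the public base graph with $[m]$, where $m\ge2$. A *selection function* maps each $S\subseteq[m]$ to a set $\Lambda(S)\subseteq S$. As in [CM12], it may use the labels of the graph, so our results hold for every base graph with $m$ edges. For $x\in\mathbb R^m$ put

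$$h_x(S)=\sum_{e\in\Lambda(S)}x_e .$$

A *database* is a vector $d\in\{0,\dots,g\}^m$. A mechanism has *perturbation* $E$ if it always answers $S$ within $E$ of $h_d(S)$.

**Definition 1.** $\Lambda$ is *$(A,B)$-gradual* if for all $S$ and all $e\notin S$,

$$|\Lambda(S)\setminus\Lambda(S+e)|\le A,\qquad|\Lambda(S+e)\setminus\Lambda(S)|\le B.$$

We call the edges in these two sets *lost* and *gained*.

This is Definition 5 of [CM12] imposed for every binary weighting, since the attack is to work on every database.

**Definition 2.** An edge $e\notin S$ is *active* for $S$ if $\Lambda(S+e)=\Lambda(S)+e$. The function $\Lambda$ is *$\eta$-active* if each edge $e$ is active for at least an $\eta$ fraction of the sets $S\subseteq[m]-e$.

Throughout, $A,B,g$ are fixed positive integers and $\eta\in(0,1]$ is fixed. We write $K=A+B-1$, so that $\rho=(1-\eta)K$. Implied constants may depend on all fixed parameters. Logarithms are natural.

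Given answers $a_j$ to queries $S_j$, the DN algorithm takes an arbitrary $x\in[0,g]^m$ with $|h_x(S_j)-a_j|\le E$ for all $j$, and rounds each entry to a nearest integer.

## 3. RESULTS FOR GRAPH FUNCTIONS

Following [CM12], we call an attack a negative result and a limit on attacks a positive result.

### 3.1 Negative Results

**Theorem 1.** *Let $\rho<1$ and let $\Lambda$ be $(A,B)$-gradual and $\eta$-active. Choose $q\ge m^2\log^2m$ queries independently and uniformly. With probability $1-\mathrm{neg}(m)$, the following hold for every database, every $E\ge1$ and all answers with perturbation $E$.*

*(a) The interval algorithm of Appendix A.3 errs on $O(E^{2^J})$ entries. It runs in polynomial time, given the ability to evaluate $\Lambda$.*

*(b) The DN algorithm errs on $O(E^{2^{J'}})$ entries.*

Let $Q$ be the $q\times m$ matrix whose $j$-th row is the indicator vector of $\Lambda(S_j)$. The next lemma takes the place of a disqualifying lemma.

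**Lemma 1 (Contraction Lemma).** *Under the hypotheses of Theorem 1, fix $\lambda\in(\rho,1)$. With probability $1-\mathrm{neg}(m)$, one can efficiently compute an $m\times q$ matrix $T$ such that for all $z\in\mathbb R^m$ and $v\in\mathbb R^q$,*

$$\|TQz-z\|_\infty\le\lambda\|z\|_\infty,\qquad\|Tv\|_2\le(7/\eta)\|v\|_\infty .$$

One application of $T$ shrinks the uncertainty about each entry by a factor close to $\rho$, except on $O(E^2)$ entries. Those entries act as noise in the next application, which then fails on $O(E^4)$ entries, and so on. The numbers $J$ and $J'$ count the applications needed. The proofs are in Appendix A.

### 3.2 Positive Results

Our main result is that this repeated squaring cannot be avoided.

**Theorem 2.** *Let $B\ge2$ and $0<\eta'<\eta$, with $\rho,J,J'$ defined from $\eta$. There is a constant $C$ such that, for all $1\le N\le m$, each of the following holds for some $(A,B)$-gradual, $\eta'$-active selection function.*

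*(a) If $\rho<1$, there are databases $d,d'$ that differ in $N$ entries and satisfy*
$$|h_d(S)-h_{d'}(S)|\le CN^{1/2^J}\quad\text{for all }S.$$

*(b) If $\rho<1$, there are a database $d$ and a vector $x\in[0,g]^m$ with $|x_e-d_e|>1/2$ in $N$ entries that satisfy*
$$|h_d(S)-h_x(S)|\le CN^{1/2^{J'}}\quad\text{for all }S.$$

*(c) If $\rho\ge1$, there are binary databases $d,d'$ that differ in all $m$ entries and satisfy $|h_d(S)-h_{d'}(S)|\le C$ for all $S$.*

*For $B=1$ the same inequalities hold for all but a negligible fraction of the sets $S$, with an extra factor $\log^2m$ in (a) and (b).*

All three parts follow from one construction.

**Lemma 2 (Hiding Lemma).** *Let $B\ge2$ and $0<\eta'<\eta$.*

*(a) Fix $w_1,\dots,w_I\in(0,g]$ with $w_i\le\rho w_{i+1}$ for $i<I$. For all $1\le N\le m$ there are an $(A,B)$-gradual, $\eta'$-active $\Lambda$ and a vector $z\in\{0,\pm w_1,\dots,\pm w_I\}^m$ with exactly $N$ nonzero entries such that $|h_z(S)|=O(N^{1/2^I})$ for all $S$.*

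*(b) If $\rho\ge1$, there are such a $\Lambda$ and a vector $z\in\{\pm1\}^m$ with $|h_z(S)|=O(1)$ for all $S$.*

*For $B=1$ the bounds hold for all but a negligible fraction of the sets $S$, with an extra factor $\log^2m$ in (a).*

The idea is as follows. Give about $N$ edges the values $\pm w_1$. A random query sees an imbalance of order $\sqrt N$ among them. The selection function cancels it by switching edges on and off in a second level of about $\sqrt N$ edges, with values $\pm w_2$. It may switch $K$ edges on a $1-\eta$ fraction of insertions, which is enough when $w_1\le\rho w_2$.

The edges of the second level must also be active, so they have an imbalance of their own, of order $N^{1/4}$. A third level cancels that one. We continue until the values reach $g$. Appendix B carries this out with the exact constants $A$ and $B$, and on atypical queries as well.

### 3.3 The Thresholds

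Call $\rho\in(0,1)$ *generic* if it is neither a fraction with denominator at most $g$ nor of the form $(2g)^{-1/j}$ for a positive integer $j$. Both $J$ and $J'$ are constant near a generic $\rho$.

**Corollary 1.** *Let $B\ge2$, let $\rho$ be generic, and let $E$ exceed a suitable constant. Consider the worst case over $(A,B)$-gradual, $\eta$-active functions, mechanisms with perturbation $E$, and databases.*

*(a) The best attack errs on $\Theta(\min\{m,E^{2^J}\})$ entries. The lower bound holds with probability at least $1/2$ against every adversary, even an unbounded one that sees all answers.*

*(b) The DN algorithm errs on $\Theta(\min\{m,E^{2^{J'}}\})$ entries. With the queries of Theorem 1, the lower bound also holds, with probability $1-\mathrm{neg}(m)$, for every decoder that minimizes a norm of $Qx-a$ over $\mathbb R^m$ or $[0,g]^m$ and then rounds.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 2 with $\eta$ in the role of $\eta'$ and a slightly larger number in the role of $\eta$. This does not change $J$ or $J'$. Take the largest $N\le m$ for which the resulting bound is at most $E$.

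For (a), the mechanism answers $h_d$ on both $d$ and $d'$, and answers exactly on other databases. The adversary's output has the same distribution on $d$ and $d'$. Every output differs from one of them in at least $N/2$ entries.

For (b), the mechanism answers $h_x$ on $d$. Then $x$ is feasible with zero residual, whatever the queries are, and its rounding is wrong in $N$ entries. On the event of Lemma 1 the matrix $TQ$ is invertible, so $x$ is the only vector with zero residual. ∎

**Corollary 2.** *Let $g=1$, $\eta<1$ and $A,B\ge1$. Say that an attack* succeeds *if it recovers all but $o(m)$ entries with probability $1-\mathrm{neg}(m)$ from polynomially many uniformly random queries, for every $(A,B)$-gradual, $\eta$-active function, every database and every perturbation $o(\sqrt m)$.*

*(a) The DN algorithm succeeds if $\eta/(1-\eta)>2(A+B)-3$, and fails if $\eta/(1-\eta)<2(A+B)-3$.*

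*(b) Some attack succeeds if $\eta/(1-\eta)>A+B-2$, and none does if $\eta/(1-\eta)<A+B-2$.*

*Proof.* The two conditions for success are $\rho<1/2$ and $\rho<1$. They give $J'=1$ and $J=1$ respectively, so Theorem 1 applies. If $\rho>1/2$, choose a larger activity whose value of $\rho$ lies in $(1/2,1)$. It has $J'\ge2$, so Theorem 2(b) applies with perturbation $O(m^{1/4}\log^2m)$. If $\rho>1$, use Theorem 2(c) with a slightly larger activity. The mechanisms are those of Corollary 1, except that for $B=1$ they answer exactly on the negligible set of exceptional queries. ∎

**Remark 1.** For $B\ge 2$, the probability $1/2$ can be amplified. Take $s$ disjoint copies of the example in Theorem 2(a). Choose $d$ or $d'$ independently and uniformly in each copy, and always answer as if $d$ had been chosen. The perturbation grows by a factor $s$. The output is independent of the choices, so by Hoeffding's inequality it has at least $sN/8$ errors with probability at least $1-e^{-s/8}$.

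**Remark 2.** We leave open the thresholds at the boundary values of $\rho$, and the power of chosen queries when $B=1$.

## 4. REFERENCES

[CM12] K. Choromanski and T. Malkin. The power of the Dinur-Nissim algorithm: breaking privacy of statistical and graph databases. In *PODS*, pages 65–76, 2012.

[De12] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[DMT07] C. Dwork, F. McSherry, and K. Talwar. The price of privacy and the limits of LP decoding. In *STOC*, pages 85–94, 2007.

[DN03] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, pages 202–210, 2003.

[DY08] C. Dwork and S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. In *CRYPTO*, pages 469–480, 2008.

[IPR26] J. Imola, R. Pagh, and L. Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.

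[KRS13] S. P. Kasiviswanathan, M. Rudelson, and A. Smith. The power of linear reconstruction attacks. In *SODA*, 2013.

[KRSU10] S. P. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, pages 775–784, 2010.

[MN12] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Sea16] A. Sealfon. Shortest paths and distances with differential privacy. In *PODS*, 2016.

[Sul04] S. Sullivant. Small contingency tables with large gaps. arXiv:math/0405038, 2004.

## APPENDIX

## A. NEGATIVE RESULTS: ALGORITHMS AND PROOFS

### A.1 Proof of the Contraction Lemma

Let $S$ be a uniformly random subset of $[m]$. Let $Y_f(S)$ be the indicator of $f\in\Lambda(S)$, and let $\chi_e(S)$ be $1$ if $e\in S$ and $-1$ otherwise. Define

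$$D_eY_f(S)=Y_f(S+e)-Y_f(S-e),\qquad\alpha_e(S)=Y_e(S+e),\qquad\gamma_e=\alpha_e\chi_e .$$

Neither $\alpha_e$ nor $D_eY_f$ depends on whether $e\in S$. Consider the matrices

$$M_{ef}=2\,\mathbb E[\gamma_eY_f],\qquad H_{ef}=\mathbb E[\gamma_e\gamma_f].$$

**The matrix $M$.** Averaging over whether $e\in S$ gives $M_{ef}=\mathbb E[\alpha_eD_eY_f]$. In particular $M_{ee}=\mathbb E\alpha_e\ge\eta$.

If $e$ is active for $S-e$, then $\alpha_e=1$ and $D_eY_f=0$ for all $f\ne e$. If $\alpha_e=1$ and $e$ is not active, at most $K$ other edges change, because $e$ is itself one of the gained edges. The second event has probability at most $M_{ee}-\eta\le(1-\eta)M_{ee}$. Hence

$$\sum_{f\ne e}|M_{ef}|\le\rho M_{ee}.\tag{3}$$

**The matrix $H$.** Let $f\ne e$ and condition on $U=S\setminus\{e,f\}$. Write $\gamma_e\gamma_f=(\alpha_e\chi_f)(\alpha_f\chi_e)$. The first factor depends only on whether $f\in S$, and the second only on whether $e\in S$, so they are independent. The conditional mean of the first has absolute value at most $1/2$. That of the second is $\frac12D_eY_f(U+f)$.

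Since $D_eY_f(S)=0$ when $f\notin S$, we obtain

$$|H_{ef}|\le\tfrac14\,\mathbb E|D_eY_f(U+f)|=\tfrac12\,\mathbb E|D_eY_f(S)|.$$

An inactive insertion changes at most $A+B\le2K$ edges. Therefore

$$\sum_f|H_{ef}|\le1+\tfrac12(1-\eta)(A+B)\le1+\rho<2.\tag{4}$$

**Sampling.** Let $\Gamma$ be the $q\times m$ matrix with entries $\gamma_e(S_j)$. Put

$$\widehat M=\tfrac2q\Gamma^{\top}Q,\qquad\widehat H=\tfrac1q\Gamma^{\top}\Gamma,\qquad\delta=(\lambda-\rho)\eta/2 .$$

Each entry of $\widehat M$ and $\widehat H$ is an average of $q$ independent variables in $[-2,2]$. By Hoeffding's inequality, all entries are within $\delta/m$ of those of $M$ and $H$, except with probability $4m^2\exp(-\delta^2\log^2m/8)=\mathrm{neg}(m)$.

On this event $\widehat M_{ee}\ge\eta/2$, and (3) gives

$$\sum_{f\ne e}|\widehat M_{ef}|\le\rho M_{ee}+\delta\le\lambda(M_{ee}-\delta)\le\lambda\widehat M_{ee}.$$

Let $T$ be $\frac2q\Gamma^{\top}$ with row $e$ divided by $\widehat M_{ee}$. Then $TQ$ has unit diagonal, and its off-diagonal absolute row sums are at most $\lambda$. This is the first inequality of the lemma.

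By (4), the symmetric matrix $\widehat H$ has absolute row sums at most $3$. So $\Gamma$ has operator norm at most $\sqrt{3q}$, and

$$\|Tv\|_2\le\frac2\eta\cdot\frac2q\cdot\sqrt{3q}\cdot\sqrt q\,\|v\|_\infty\le\frac7\eta\|v\|_\infty .\qquad∎$$

### A.2 One Round of Reconstruction

**Lemma 3.** *Let $T$ be as in Lemma 1, and fix $\lambda'>\lambda$ and $\beta>0$. Suppose that $z\in[-g,g]^m$ satisfies $|z_e|\le\beta$ outside a set of $k$ edges, and that $\|y-Qz\|_\infty\le F$. Then $|(Ty-z)_e|\le\lambda'\beta$ outside a set of $O((F+k)^2)$ edges.*

*Proof.* Let $z'$ be $z$ with the $k$ exceptional entries set to zero. The entries of $Q$ are $0$ or $1$, so $v=y-Qz'$ satisfies $\|v\|_\infty\le F+gk$. We have

$$Ty-z'=(TQz'-z')+Tv.$$

The first term is at most $\lambda\beta$ in absolute value in every coordinate. The second has Euclidean norm at most $7(F+gk)/\eta$, so it exceeds $(\lambda'-\lambda)\beta$ in absolute value in $O((F+k)^2)$ coordinates. Finally, $z$ and $z'$ differ in at most $k\le k^2$ coordinates. ∎

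### A.3 Proof of Theorem 1

Choose rational constants $\rho<\lambda<\lambda'<1$ such that $g(\lambda')^{J'}<1/2$ and $\lfloor\lambda't\rfloor=\lfloor\rho t\rfloor$ for $t=1,\dots,g$. Assume the event of Lemma 1. Let $a$ be the vector of answers, so that $\|a-Qd\|_\infty\le E$.

**Part (a).** The *interval algorithm* keeps a set $C_e$ of consecutive integers for each edge, initially $\{0,\dots,g\}$. For $i=0,\dots,J-1$ it does the following.

- Let $x_e$ be the midpoint of $C_e$, and compute $\hat d=x+T(a-Qx)$.
- Replace $C_e$ by the set of integers in $[0,g]$ within $\lambda't_i/2$ of $\hat d_e$. If there are none, use $\{0\}$.

A new set has diameter at most $\lfloor\lambda't_i\rfloor=t_{i+1}$. After $J$ rounds each $C_e$ is a single integer, which the algorithm outputs.

Let $k_i$ count the edges with $d_e\notin C_e$ after $i$ rounds, so $k_0=0$. All other edges satisfy $|d_e-x_e|\le t_i/2$ in the next round. Apply Lemma 3 with $z=d-x$, $y=a-Qx$, $\beta=t_i/2$ and $F=E$. Since $Ty-z=\hat d-d$, it gives $k_{i+1}=O((E+k_i)^2)$. Hence $k_J=O(E^{2^J})$.

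**Part (b).** Let $x$ be feasible and put $z=x-d$. Then $z\in[-g,g]^m$ and $\|Qz\|_\infty\le2E$. Let $k_i$ count the edges with $|z_e|>g(\lambda')^i$, so $k_0=0$. Lemma 3 with $y=0$, $\beta=g(\lambda')^i$ and $F=2E$ gives $k_{i+1}=O((E+k_i)^2)$. Thus $|z_e|<1/2$ for all but $O(E^{2^{J'}})$ edges, and these entries are rounded correctly. ∎

## B. POSITIVE RESULTS: CONSTRUCTION AND PROOFS

We prove both parts of Lemma 2 together. In part (b), set $I=1$, $w_1=1$ and $N=m$.

### B.1 Pools and Quotas

Fix an integer $b\ge2$. A *pool* is an ordered list of disjoint *blocks*, each an ordered list of $b$ edges. Given a query $S$, call the edges of $S$ *present*.

A block with $j$ present edges issues $j$ tickets. Of these, $\min\{j,b-1\}$ are *common*. If the block is full, meaning $j=b$, the remaining ticket is *spare*. Tickets of each type are listed in block order. We write $c$ and $s$ for the numbers of common and spare tickets in the pool.

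Given integer *quotas* $p,k\ge0$, we honor the first $p$ common tickets and the first $k$ spare tickets, or all tickets of a type if there are too few. A block with $t$ honored tickets contributes its first $t$ present edges to the selection. If $p\le c$ and $k\le s$, the pool therefore contributes exactly $p+k$ edges.

**Lemma 4.**

1. *With $S$ fixed, raising a quota by one gains at most one edge and loses none. Lowering a quota by one loses at most one edge and gains none.*
2. *With the quotas fixed, inserting an edge gains at most one edge and loses at most one.*
3. *If $p\le c$, inserting an edge that does not fill its block, while raising $p$ by one, gains one edge and loses none.*

*Proof.* Statement 1 holds because at most one ticket changes status.

An insertion into a block $X$ creates one ticket, which we list last among the tickets of its type in $X$. If $X$ keeps its number of honored tickets, it gains at most one edge and loses at most one. If that number rises by one, $X$ gains one edge and loses none.

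For statement 2, if the new ticket is not honored, no block changes its number of honored tickets. If it is honored, it displaces at most one ticket, which belongs to a later block. Both cases give the claim.

For statement 3, all previously honored tickets remain honored, and exactly one more is honored. If it belongs to $X$, we are done. Otherwise it is the last honored common ticket and belongs to an earlier block, which gains one edge. Then no common ticket of $X$ is honored. Since $X$ has no spare ticket, it contributes nothing before or after the insertion. ∎

### B.2 The Selection Function

**Sizes.** The constants $b$ and $\ell_0\ge1$ will be chosen in B.4. Put $\ell=\ell_0$ if $B\ge2$, and $\ell=\max\{\ell_0,\log m\}$ if $B=1$. Let

$$L=2^{b+5}(K+1)b\ell,\qquad R=N/L^2,$$

and define

$$n_i=\big\lceil L^2R^{2^{1-i}}\big\rceil\quad(2\le i\le I),\qquad n_1=\lfloor N/(2b)\rfloor-\sum_{i\ge2}n_i .$$

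For $R\ge1$ we have $n_1\ge L^2\big(R/(2b)-1-2I\sqrt R\big)$. So there is a constant $R_0\ge1$ such that $R\ge R_0$ implies

$$L^2\le n_i\le2L^2R^{2^{1-i}}\qquad(1\le i\le I).\tag{5}$$

If $R<R_0$, take $\Lambda(S)=S$ and let $z$ equal $w_1$ on $N$ edges and $0$ elsewhere. Then $|h_z(S)|\le gN=O(\ell^2)$, which suffices for part (a). In part (b) this case occurs only for bounded $m$, so it suffices there too. Assume from now on that $R\ge R_0$.

For each *level* $i\le I$ and each sign $\sigma\in\{+,-\}$, create a pool $(i,\sigma)$ of $n_i$ blocks. The pools are disjoint and contain $2b\lfloor N/(2b)\rfloor$ edges in total. All other edges are *free*, and are selected whenever they are present.

Set $z_e=\sigma w_i$ on pool $(i,\sigma)$. Set $z_e=w_1$ on fewer than $2b$ free edges, so that $z$ has exactly $N$ nonzero entries, and set $z_e=0$ elsewhere.

Write $c_i^\sigma,s_i^\sigma,p_i^\sigma,k_i^\sigma$ for the ticket counts and quotas of pool $(i,\sigma)$. Let $\mu_i\ge n_i/2$ be the mean of $c_i^\sigma$ for a uniform $S$, and put

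$$\Delta_i=\lceil b\ell\sqrt{n_i}\rceil,\qquad\nu_i=\lfloor\mu_i\rfloor-\Delta_i,\qquad W_i=2\Delta_i+1 .$$

By (5), $\nu_i\ge0$ and

$$W_i\le5b\ell\sqrt{n_i}\le8b\ell LR^{2^{-i}}.\tag{6}$$

**Targets.** In part (a), each level $i<I$ has *target* $i^*=i+1$, and level $I$ has no target. In part (b), the only level is its own target. Every level is the target of at most one level.

For a level with a target put $\theta_i=w_i/(Kw_{i^*})$, and otherwise put $\theta_i=0$. In both parts the hypothesis of the lemma gives $\theta_i\le1-\eta$. For an integer $r$ let

$$\tau_i(r)=\lfloor\theta_ir\rfloor-\lfloor\theta_i(r-1)\rfloor\in\{0,1\}.$$

**Instructions.** Each level $i$ has a fixed list of instructions, arranged in rounds $r=1,\dots,W_i$. Round $r$ consists of one *group* for $\sigma=+$ and one for $\sigma=-$. Group $(r,\sigma)$ begins with the instruction

- if $c_i^\sigma\ge\nu_i+r$, add $1$ to $p_i^\sigma$.

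If $\tau_i(r)=1$, the group continues with

- $A$ copies of: if $c_i^\sigma<\nu_i+r$, add $1$ to $k_{i^*}^{\sigma}$;
- $B-1$ copies of: if $c_i^\sigma\ge\nu_i+r$, add $1$ to $k_{i^*}^{-\sigma}$.

For a level with a target, the length of the list is at most

$$2(K+1)W_i\le2^{-b-1}n_{i^*}.\tag{7}$$

In part (a), this follows from the second bound in (6) and $n_{i+1}\ge L^2R^{2^{-i}}$. In part (b), it follows from the first bound and $\sqrt{n_1}\ge L$.

**The quotas for $B\ge2$.** Start from

$$p_i^\sigma=\min\{c_i^+,c_i^-,\nu_i\},\qquad k_i^\sigma=0.$$

A level with a target executes the first $\min\{s_{i^*}^+,s_{i^*}^-\}$ instructions of its list, or the whole list if it is shorter. A level without a target executes its whole list.

The instructions add at most $\max\{c_i^\sigma-\nu_i,0\}$ to $p_i^\sigma$, so $p_i^\sigma\le c_i^\sigma$. Each instruction adds at most one to a quota, so $k_i^\sigma\le s_i^\sigma$.

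**The quotas for $B=1$.** Start from $p_i^\sigma=\min\{c_i^\sigma,\nu_i\}$ and $k_i^\sigma=0$, and execute every list in full. Again $p_i^\sigma\le c_i^\sigma$.

In both cases, $\Lambda(S)$ consists of the present free edges and the edges contributed by the pools under these quotas.

**Typical queries.** Call $S$ *typical* if every pool satisfies

$$\nu_i\le c_i^\sigma<\nu_i+W_i,\qquad s_i^\sigma\ge2^{-b-1}n_i .$$

The count $c_i^\sigma$ is a sum of $n_i$ independent variables in $[0,b]$. By Hoeffding's inequality, the first condition fails with probability at most $2e^{-2\ell^2}$. The count $s_i^\sigma$ is binomial with mean $2^{-b}n_i$. By the Chernoff bound, the second condition fails with probability at most $\exp(-2^{-b}n_i/8)\le e^{-\ell^2}$. Thus

$$\Pr[S\text{ is not typical}]\le6Ie^{-\ell^2}.\tag{8}$$

For $B=1$ this is negligible. Under either rule, (7) shows that on a typical query all lists are executed in full and $k_i^\sigma\le s_i^\sigma$. Moreover, each $p_i^\sigma$ starts at $\nu_i$ and ends at $c_i^\sigma$.

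### B.3 The Function Is Gradual

Inserting a free edge gains that edge and changes nothing else. Now insert an edge $e$ into pool $(i,\sigma)$. We bound the effect by making the insertion first, with the increase of $p_i^\sigma$ when we use Lemma 4(3), and then making the remaining quota changes one at a time. Counts refer to the query before the insertion.

**Case 1: $e$ fills its block.** No count of common tickets changes, and $s_i^\sigma$ rises by one. If $B=1$, no quota changes, so Lemma 4(2) gives at most one gain and one loss. If $B\ge2$, at most one more instruction is executed, so at most one quota rises by one. There are at most two gains and one loss.

**Case 2: $e$ does not fill its block, and $c_i^\sigma<\nu_i$.** The executed instructions and their outcomes are unchanged. Only the starting values of $p_i^\pm$ can change.

If $B=1$, only $p_i^\sigma$ rises, and Lemma 4(3) gives one gain and no loss. If $B\ge2$, either no quota changes and Lemma 4(2) applies, or both $p_i^+$ and $p_i^-$ rise by one. In the latter case Lemma 4(3) and 4(1) give at most two gains and no loss.

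**Case 3: $e$ does not fill its block, and $c_i^\sigma\ge\nu_i$.** The starting values and the set of executed instructions are unchanged. Only the tests in group $(r,\sigma)$ of level $i$ change, where $r=c_i^\sigma+1-\nu_i$.

If this group does not exist, or none of it is executed, no quota changes and Lemma 4(2) applies. Otherwise its first instruction is executed, so $p_i^\sigma$ rises by one. In addition, $k_{i^*}^\sigma$ may fall by at most $A$ and $k_{i^*}^{-\sigma}$ may rise by at most $B-1$. By Lemma 4(3) and 4(1), there are at most $B$ gains and $A$ losses.

Hence $\Lambda$ is $(A,B)$-gradual.

### B.4 Every Edge Is Active Often Enough

Free edges are always active. Fix $e$ in pool $(i,\sigma)$, let $S$ be a uniform subset of $[m]-e$, and write $c=c_i^\sigma$. Suppose that

1. $S$ is typical,
2. $e$ does not fill its block, and
3. $\tau_i(c+1-\nu_i)=0$.

Then inserting $e$ raises $p_i^\sigma$ from $c$ to $c+1$, and changes no other quota and no spare ticket. All common tickets of the pool are honored both before and after. The block of $e$ therefore contributes all its present edges both times, and no other block changes. So $e$ is active.

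Condition 1 fails with probability at most $12Ie^{-\ell^2}$, by (8) and conditioning on $e\notin S$. Condition 2 fails with probability $2^{1-b}$.

For condition 3, write $\tau_i(r)=\theta_i+\{\theta_i(r-1)\}-\{\theta_ir\}$, where braces denote fractional parts. These lie in $[0,1)$, so

$$\mathbb E\,\tau_i(c+1-\nu_i)\le\theta_i+d_{\mathrm{TV}}(c,c+1),$$

where $d_{\mathrm{TV}}$ is the total variation distance between the two distributions.

Call a block of the pool *open* if it does not contain $e$ and its second edge is absent. The number $n'$ of open blocks has distribution $\mathrm{Bin}(n_i-1,1/2)$. Condition on all edges except the first edges of the open blocks. An open block cannot be full, so $c$ is now a constant plus $\mathrm{Bin}(n',1/2)$.

The distance between this binomial and its shift by one equals its largest point probability, which is $O((n'+1)^{-1/2})$. Since $\mathbb E[1/(n'+1)]\le2/n_i$, averaging gives $d_{\mathrm{TV}}(c,c+1)=O(n_i^{-1/2})=O(1/\ell)$, with an absolute implied constant.

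Using $\theta_i\le1-\eta$, we conclude that $e$ is active with probability at least

$$\eta-2^{1-b}-12Ie^{-\ell^2}-O(1/\ell).$$

Choose $b$ and $\ell_0$ so that this is at least $\eta'$ for all $\ell\ge\ell_0$.

### B.5 The Imbalances Cancel

Let $S$ be arbitrary if $B\ge2$, and typical if $B=1$. Each pool then contributes exactly $p_i^\sigma+k_i^\sigma$ edges. So $h_z(S)$ is within $2bg$ of

$$\Phi=\sum_{i,\sigma}\sigma w_i\,(p_i^\sigma+k_i^\sigma).$$

The starting values of $p_i^+$ and $p_i^-$ are equal and cancel in $\Phi$. It remains to bound the contribution of each list.

Consider a level $i$ with a target. A fully executed group $(r,\sigma)$ contributes

$$\sigma\tau_i(r)Aw_{i^*}\;+\;\sigma\,\mathbf 1[c_i^\sigma\ge\nu_i+r]\,\big(w_i-K\tau_i(r)w_{i^*}\big).$$

In each fully executed round, the first terms of the two groups cancel. For a fixed $\sigma$, the fully executed rounds with $c_i^\sigma\ge\nu_i+r$ form an initial segment $1,\dots,n$, possibly empty. Their second terms add up to

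$$\sigma\big(nw_i-Kw_{i^*}\lfloor\theta_in\rfloor\big)=\sigma Kw_{i^*}\{\theta_in\},$$

which has absolute value less than $Kg$. At most one round is partly executed, and it contributes at most $2(K+1)g$ in absolute value. So a level with a target contributes $O(1)$.

In part (b) there is no other level, and $|h_z(S)|=O(1)$. In part (a), the list of level $I$ contributes at most $gW_I$ in absolute value. By (6) and $R\le N$, this is $O(\ell^2N^{1/2^I})$. Since $\ell=O(1)$ for $B\ge2$ and $\ell=O(\log m)$ for $B=1$, Lemma 2 follows. ∎

### B.6 Proof of Theorem 2

**Part (a).** Apply Lemma 2(a) with $I=J$ and $w_i=t_{J-i}$. These are integers in $[1,g]$, and $w_i=\lfloor\rho w_{i+1}\rfloor\le\rho w_{i+1}$. Put $d_e=g$ where $z_e<0$ and $d_e=0$ elsewhere. Then $d'=d+z$ is a database that differs from $d$ in $N$ entries, and $h_{d'}-h_d=h_z$.

**Part (b).** Choose $\tilde\eta\in(\eta',\eta)$ with $\tilde\rho=(1-\tilde\eta)K<1$. Apply Lemma 2(a) with $\tilde\eta$ in place of $\eta$, with $I=J'$, and with $w_i=g\tilde\rho^{\,J'-i}$.

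The smallest weight is $w_1$. If $J'=1$, then $w_1=g>1/2$. If $J'\ge2$, then $w_1>g\rho^{J'-1}\ge1/2$ by (2). Define $d$ as in part (a) and put $x=d+z\in[0,g]^m$. Then $|x_e-d_e|>1/2$ in $N$ entries, and $h_x-h_d=h_z$.

**Part (c).** Apply Lemma 2(b). Let $d$ be the indicator vector of $\{e:z_e=-1\}$. Then $d'=d+z$ is its complement, and $h_{d'}-h_d=h_z$. ∎
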